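# A Short Proof of 8-Competitiveness for the Online Minimization Knapsack Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the online minimization knapsack problem in the *removable* model. Items with arbitrary nonnegative sizes and costs arrive one at a time, discarded items are lost for good, and the retained items must cover a knapsack at small total cost. Han and Makino proved that the problem has an 8-competitive deterministic algorithm. We reprove this theorem by means of a simpler algorithm.

- (i) The algorithm rounds the costs up to powers of two and keeps the outcome of a single greedy scan. It stores only the list of items in the knapsack.
- (ii) The analysis consists of one divisibility lemma and one exchange argument. It needs no estimate of the optimal value, no classes of items, and no fractional relaxation.

## 1 Introduction

In the minimization knapsack problem (Min-Knapsack), each item has a size and a cost, and one looks for a cheapest set of items whose total size reaches the size of the knapsack. It is the covering counterpart of the classical maximization problem (Max-Knapsack); see [8] for both.

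Here we consider its online version with removal. The difficulty is that the optimal cost may drop by an arbitrary factor when one item arrives, so a cheap item that looks useless now may be indispensable later. An algorithm has to be ready for every smaller optimal value, while paying only a constant times the present one.

**Related work:** Removable items were introduced for online Max-Knapsack by Iwama and Taketomi [6]. Iwama and Zhang [7] showed that the general case has no deterministic algorithm with a bounded ratio, but that a greedy algorithm with twice the capacity does as well as the offline optimum. Han, Kawase, Makino and Yokomaku [3, Algorithm 4] studied a model with a buffer, in which they repeat a greedy scan with a fixed capacity in every round.

Online Min-Knapsack is due to Han and Makino [4, 5]. Their main theorem gives a deterministic 8-competitive algorithm [4, Theorem 2], which is also stated to be memoryless in [5]. They further obtained a randomized ratio of $2e$, a deterministic lower bound of 2, and the tight deterministic ratio 1.618 when costs equal sizes. We do not revisit these three results.

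Their Algorithm B maintains a guess of the optimal cost. It keeps one greedy class of items for each of a geometric sequence of budgets, and it updates the guess by solving a fractional Max-Knapsack problem in every class. We are not aware of an earlier proof of the main theorem by another method.

**Our results:** We prove the ratio 8 in the same model, with no restriction on the items, by replacing Algorithm B with a simpler algorithm. The new observation is that the classes need not be built. Suppose that all costs and the budget are powers of two, and that the greedy scan stays *strictly* below the budget. Then the expensive items always leave room for the cheap ones, at every scale at once (Lemma 1). One greedy solution therefore does the work of the whole family of classes. Table 1 compares the two proofs.

Table 1: The ingredients of the two proofs

| | Algorithm B [4] | This paper |
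|---|---|---|
| content of the knapsack | union of greedy classes | one greedy solution |
| guess of the optimal cost | updated in every round | none |
| fractional knapsack problems | one per class and round | none |
| lemmas | existence of the guess, an invariant for each class, accuracy of the guess | one fact about a single scan |
| bound on the cost | geometric series | the budget of one scan |

Several ingredients are borrowed. Treating the problem as Max-Knapsack under geometrically spaced cost budgets comes from [4]. The use of a doubled budget goes back to [7], and our scan is that of [3] with a strict inequality. The exchange inequality is the standard one behind Dantzig's greedy rule [2]. Divisibility is a familiar tool in packing problems; see, e.g., [1]. No result from these papers is needed in the proofs.

Section 2 fixes the model and the notation. Section 3 gives the algorithm and its analysis.

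## 2 Preliminaries

The input is a sequence of items $d_1,\dots,d_n$, where item $d$ has cost $c(d)\ge 0$ and size $s(d)\ge 0$. For a function $f$ on items and a set $U$, we write $f(U)=\sum_{d\in U}f(d)$. The knapsack has size 1, and $U$ is called a *cover* if $s(U)\ge 1$.

Let $F(t)$ be the content of the knapsack after round $t$, with $F(0)=\emptyset$. In round $t$, an online algorithm receives $d_t$ and chooses $F(t)$ as a subset of

$$E(t)=F(t-1)\cup\{d_t\}.$$

The other items of $E(t)$ can be neither used nor consulted again.

Let $D(t)=\{d_1,\dots,d_t\}$, and let $t_0$ be the first round in which $D(t)$ is a cover. For $t\ge t_0$, let $OPT(D(t))$ be the least cost of a cover contained in $D(t)$. An algorithm is *$R$-competitive* if, for every input and every $t\ge t_0$, the set $F(t)$ is a cover and $c(F(t))\le R\cdot OPT(D(t))$.

A *power of two* means a number $2^j$ with $j\in\mathbb Z$. The *weight* $w(d)$ is $c(d)$ rounded up to a power of two, with $w(d)=0$ if $c(d)=0$. Thus

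$$c(d)\le w(d)\le 2c(d).$$

We use one total order on the items, the *greedy order*. Items of weight zero come first, and the others follow by nonincreasing $s(d)/w(d)$. Ties are broken by arrival, so the order is maintained simply by storing the knapsack as a sorted list.

## 3 A greedy algorithm for the general case

For a set $E$ of items and a power of two $C$, the *scan of $E$ with budget $C$* goes through all of $E$ in the greedy order. It accepts an item if the total accepted weight, including this item, is strictly less than $C$. Otherwise it rejects the item and goes on to the next. We denote the accepted set by $\mathrm{Greedy}(E,C)$. Its weight is less than $C$, and it equals $E$ when $C>w(E)$.

> **Algorithm RG (rounded greedy), round $t$**
>
> 1. If $E(t)$ is not a cover, let $F(t):=E(t)$.
> 2. Otherwise, let $F(t)$ be a cheapest cover among the sets $\mathrm{Greedy}(E(t),C)$, where $C$ is a power of two.

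Step 2 is well defined, since $E(t)$ itself is a candidate. Ties may be broken by any fixed rule. Nothing is discarded before round $t_0$, so $F(t)$ is a cover for all $t\ge t_0$.

The algorithm runs in polynomial time. If all weights in $E(t)$ are zero, the only candidate is $E(t)$. Otherwise it suffices to try the budgets from the least positive weight in $E(t)$ up to $2w(E(t))$. These number $O(1+\log(t\,c_{\max}/c_{\min}))$, where $c_{\max}$ and $c_{\min}$ are the largest and smallest positive costs in $E(t)$.

The following lemma is the reason for both the rounding and the strict inequality.

**Lemma 1** *Let $K\le C$ be powers of two, and call an item light if its weight is at most $K/2$. If a scan with budget $C$ rejects a light item $x$, then the set $H$ of light items that it accepted before $x$ satisfies $w(H)\ge K/2$.*

*Proof.* Let $W$ be the total weight of the non-light items accepted before $x$. Each of their weights is a power of two that is at least $K$. Hence $W$ and $C$ are both multiples of $K$, and $W<C$ gives $W\le C-K$. Since $x$ is rejected,

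$$C\le W+w(H)+w(x)\le (C-K)+w(H)+K/2. \qquad\square$$

**Theorem 1** *Algorithm RG is 8-competitive for online Min-Knapsack in the removable model.*

*Proof.* Fix $t\ge t_0$ and any power of two $K\ge 4\,OPT(D(t))$. We show that

$$G=\mathrm{Greedy}(E(t),K)$$

is a cover. Step 2 then gives $c(F(t))\le c(G)\le w(G)<K$. This proves the theorem, because $K$ can be taken below $8\,OPT(D(t))$ if the optimal cost is positive, and arbitrarily small if it is zero.

Let $u$ be the largest index in $\{0,\dots,t-1\}$ for which the set

$$A=F(u)\cup\{d_{u+1},\dots,d_t\}$$

contains a cover $O$ with $w(O)\le K/2$. Such an index exists, since an optimal cover serves for $u=0$.

For $u<i<t$, the set $F(i)$ is the outcome of a scan of $E(i)$ with budget at least $K$. Indeed, if $i<t_0$, any large enough budget yields $F(i)=E(i)$. If $i\ge t_0$, a budget of at most $K/2$ would make $F(i)$ a cover of weight below $K/2$, contrary to the choice of $u$.

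Consider the successive scans that yield $F(u+1),\dots,F(t-1)$ and finally $G$. All have budget at least $K$, and an item of $A$ belongs to $G$ unless one of them rejects it. Every item of $O$ is light in the sense of Lemma 1. So if these scans reject no light item, then $O\subseteq G$ and we are done.

Otherwise, among the light items that they reject, let $x$ be the first *in the greedy order*. Let $H\subseteq A$ be the set of light items accepted before $x$ in the scan that rejects $x$. By the choice of $x$, none of the scans rejects an item of $H$, so $H\subseteq G$. By Lemma 1, $w(H)\ge K/2\ge w(O)$. Therefore

$$w(H\setminus O)\ \ge\ w(O\setminus H)\ \ge\ w(O\setminus G).$$

A rejected item has positive weight, so we may put $\rho=s(x)/w(x)$. Each $d\in H$ precedes $x$, and hence $s(d)\ge\rho\,w(d)$. Each $d\in O\setminus G$ is a rejected light item, so it does not precede $x$, and hence $s(d)\le\rho\,w(d)$. It follows that

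$$s(G\setminus O)\ \ge\ s(H\setminus O)\ \ge\ \rho\,w(H\setminus O)\ \ge\ \rho\,w(O\setminus G)\ \ge\ s(O\setminus G).$$

Adding $s(G\cap O)$ to both ends gives $s(G)\ge s(O)\ge 1$. $\square$
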